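# THE ATTAINABLE RATES IN A REGRESSION TYPE PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$, and let the response at $X_m$ have law $P_{\theta(X_m)}$. The family $\{P_t\}$ is known and $\theta$ has Hölder smoothness $q$. Yatracos (1989) assumes that the $L_1$-distance between $P_t$ and $P_s$ is of order $|t-s|$. Under this assumption we find all pairs $(a,\rho)$ such that, for some family, the minimax $L_1$-risk is $n^{-a+o(1)}$ for constant $\theta$ and $n^{-\rho+o(1)}$ for smooth $\theta$. They form the polygon
$$\tfrac12\le a\le1,\qquad \max\Big\{\frac q{2q+d},\frac{aq}{q+d}\Big\}\le\rho\le\min\Big\{a,\frac q{q+d}\Big\}.$$
In particular, the rate $n^{-q/(2q+d)}$ can be optimal even when a constant can be estimated polynomially faster than $n^{-1/2}$. If the upper bound on the distance is relaxed to $C|t-s|^\gamma$, $0<\gamma<1$, the worst-case rate becomes $n^{-\gamma q/(2\gamma q+d)}$, up to logarithmic factors.

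*Key words and phrases.* Regression type function, minimax lower bounds, irregular models, minimum distance estimation, lacunary frequencies.

## 1. Introduction

When the parameter of the conditional law can be estimated faster than $n^{-1/2}$, one expects the regression rate to improve as well. Yatracos (1989) obtained the rate $n^{-q/(2q+d)}$ whenever $\|P_t-P_s\|$ is of order $|t-s|$, which is his Assumption A1. His Remark 2 points out that this rate is not optimal for uniform or shifted exponential responses. Three questions suggest themselves:

1. Under A1, does a faster parametric rate always allow a faster regression rate?
2. Which regression rates are compatible with a given parametric rate?
3. Is the upper bound in A1 needed? It only prevents the laws from being far apart.

The guiding idea of that paper is to regard regression as a collection of density estimation problems, one at each design point. Read quantitatively, this predicts an answer. Suppose a constant is estimable at rate $n^{-a}$. A cube of side $h$ contains about $nh^d$ observations, and balancing $(nh^d)^{-a}$ against the bias $h^q$ gives the exponent
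$$\rho_0(a)=\frac{aq}{q+ad}.\tag{1}$$

The prediction is correct for regular models, where $a=1/2$; see Stone (1982), Yatracos (1988) for lower bounds based on Kullback information, and Yatracos (1992) for general $d$. The same exponent appears for additive errors with jumps or power singularities; see Hall and Van Keilegom (2009), Meister and Reiß (2013) and Baraud, Birgé and Sart (2017). In those models the Hellinger distance behaves like a single power of $|t-s|$. Baraud and Chen (2020) show that in exponential families the rate may depend on the parametrization.

We show that under A1, with the uniform design, *the prediction (1) can fail by a power of $n$ in either direction*, and Theorem 1 determines by how much. The inequalities describing the polygon follow from standard arguments. The new part is that every point of the polygon occurs. For example, take Lipschitz functions on the square and $a=0.7$. Formula (1) gives $7/24$, whereas every exponent from the Gaussian value $1/4$ to the uniform value $1/3$ is possible.

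Theorem 2 answers the first question in the negative. For each $a$ with $1/2<a<(q+d)/(2q+d)$, there is a family with parametric exponent $a$ whose regression risk is of exact order $n^{-q/(2q+d)}$. Theorem 3 answers the third question: relaxing the upper bound in A1 to any Hölder condition of order $\gamma<1$ costs a power of $n$ in the worst case. The families are constructed for these purposes, and the powers of $\log n$ in our bounds are not optimized.

The main lower bound rests on one observation. *The sign of $t$ can be stored in a phase that is readable only when $|t|$ is known very accurately.* An i.i.d. sample provides this accuracy. In regression, a tiny rapidly varying perturbation of $\theta$ destroys it, and so conceals a much larger change of sign.

The proof uses ideas from several sources. Comparing mixtures whose low-order terms agree is the method of Lepski, Nemirovski and Spokoiny (1999). Random perturbations of a mean function conceal a variance in Wang, Brown, Cai and Levine (2008) and Aronow and Lopatto (2026); here there is no nuisance function, and $\theta$ conceals itself. That a random shift can hide Fourier phases from low-order moments is central to Bandeira, Rigollet and Weed (2017). The complex translation used below is in the spirit of McBryan and Spencer (1977).

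## 2. Notation, assumptions, the families

Let $I$ be a nondegenerate compact interval and $\{P_t:t\in I\}$ a known dominated family. The responses in our examples lie in standard Borel spaces, so they may be recoded as real numbers. We write $\|\cdot\|$ for the $L_1$-norm and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2\le\frac12\|P-Q\|\le\sqrt2H$ and that $H^2$ is subadditive over products.

Fix $d\ge1$, $q>0$ and $L>0$, and let $p$ be the integer with $p<q\le p+1$. The class $\Theta$ consists of the functions $[0,1]^d\to I$ whose partial derivatives of orders $1,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are Hölder with exponent $q-p$ and constant $L$.

The pairs $(X_m,Y_m)$, $m\le n$, are i.i.d., with $X_m$ uniform and $Y_m\mid X_m\sim P_{\theta(X_m)}$. Thus Assumptions A2 (known form) and A3 (dense design) of Yatracos (1989) hold. Positive constants $c,C$ may change from line to line and depend on the family and on $d,q,L$. Statements involving $n$ are for large $n$.

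**DEFINITION.** The parametric and regression risks are
$$r_n=\inf_{\hat t}\sup_{t\in I}E_t|\hat t-t|,\qquad R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|,$$
where $\hat t$ is based on $n$ i.i.d. observations from $P_t$. The family has *exponents* $(a,\rho)$ if $r_n=n^{-a+o(1)}$ and $R_n=n^{-\rho+o(1)}$.

For $\gamma,a\in(0,1]$ we consider the following conditions, each required for all $t,s\in I$:

**A1($\gamma$).** $\quad c|t-s|\le\|P_t-P_s\|\le C|t-s|^\gamma$.

**S($a$).** $\quad H^2(P_t,P_s)\ge c|t-s|^{1/a}$.

Assumption A1 is A1(1). Every A1($\gamma$) implies S(1/2).

*Lacunary families.* Fix $0<\tau<1$ and let $\Phi$ be the standard normal distribution function. Put $\lambda_j=(j!)^4$ and, for $j\ge2$,
$$\delta_j=\lambda_j^{-\tau}j^{-50},\qquad \delta_j'=\delta_j+2j/\lambda_{j-1}.$$
Since $\tau<1$, we have $\delta_j'\le C\delta_j$. For even $j\ge2$ let $v_j(t)=\Phi(\lambda_{j-1}t)$. For odd $j\ge3$ let
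$$u_j(t)=\Phi\big(\lambda_{j-1}(t-\delta_j)-j\big),\qquad v_j(t)=\big(u_j(t)-\Phi(-j)\big)_+.$$
Define $z_0(t)=\cos t$, $z_1(t)=\sin t$ and
$$z_j(t)=v_j(t)e^{i\lambda_jt}+(-1)^jv_j(-t)e^{-i\lambda_jt},\qquad j\ge2.$$
Then $|z_j|\le1$, and $z_j$ is Lipschitz with constant $C\lambda_j$. The definitions also give
$$z_j(-t)=(-1)^jz_j(t),\tag{2}$$
$$|z_j(t)-e^{i\lambda_jt}|\le2\Phi(-j)\qquad(j\ge2,\ t\ge\delta_j'),\tag{3}$$
and, for odd $j\ge3$,
$$z_j(t)=0\quad(|t|\le\delta_j),\qquad |z_j(t)-u_j(t)e^{i\lambda_jt}|\le\Phi(-j)\quad(t\ge0).\tag{4}$$

Choose weights $w_j>0$ with sum 1 and amplitudes $0\le b_j\le1/2$. A response is a pair $(j,y)$, consisting of a *level* $j\ge0$ and an angle $y\in[0,2\pi)$. Under the reference probability $\mu$, the level has law $(w_j)$ and the angle is independent and uniform. The *lacunary family* has $\mu$-densities
$$f(j,y\mid t)=1+b_j\operatorname{Re}\big(z_j(t)e^{-iy}\big).\tag{5}$$
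These are probability densities for all real $t$, with values in $[1/2,3/2]$. We take $I=[-1,1]$.

The distance bounds in the next three examples are verified in the Appendix.

**EXAMPLE 1.** For $1/2\le a<1$, take $\tau=a$, $b_j=1/2$ and $w_j\propto(j+1)^{-2}\lambda_j^{-1}$. This family satisfies A1 and S($a$).

**EXAMPLE 2.** For $0<\gamma<1$, take $\tau=\gamma$, $w_j\propto(j+1)^{-2}$, $b_1=0$, and $b_j=\lambda_j^{-\gamma}/2$ for $j\ne1$. This family satisfies A1($\gamma$).

**EXAMPLE 3.** *A family with loops.* Let $1/2\le a\le a'\le1$, and let $\{Q_t:|t|\le1\}$ satisfy A1 and S($a'$). For $j\ge1$ put $t_j=1+4^{-j}$, $s_j=1+2\cdot4^{-j}$ and $I_j=[t_j,s_j]$.

Define $\Gamma=(\Gamma_1,\Gamma_2):[1,2]\to\mathbb R\times\mathbb C$ as follows. The number $\Gamma_1(t)$ is the Lebesgue measure of $[1,t]\setminus\bigcup_jI_j$. On $I_j$ let
$$\Gamma_2(t)=4^{-j}\big(e^{2\pi i4^j(t-t_j)}-1\big),$$
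and let $\Gamma_2=0$ elsewhere. Thus $\Gamma$ is Lipschitz and $\Gamma(t_j)=\Gamma(s_j)$.

For $t\in I=[-1,2]$, let $P_t$ be the law of
$$\big(Y',\ \Gamma(t\vee1)+\zeta,\ (t\vee1)+W\big).$$
Here $Y'\sim Q_{t\wedge1}$, $\zeta$ is uniform on $[0,1]^3$, $W$ has density proportional to $(1-|y-1|)^{1/a-1}$ on $(0,2)$, and the three are independent.

Let $Z\subset I^2$ consist of the diagonal and the points $(t_j,s_j)$, $(s_j,t_j)$. Distances in $I^2$ are taken in the $\ell_1$-norm. The family satisfies A1, S($a$) and
$$H^2(P_t,P_s)\ge c\operatorname{dist}((t,s),Z)^{1/a'},\qquad H^2(P_{t_j},P_{s_j})\le Cj4^{-j/a}.\tag{6}$$

We use the following known results.

*Two-point bound* [Le Cam (1973)]. If $nH^2(P_t,P_s)\le1/8$, then $r_n\ge|t-s|/4$.

*Selection.* Given laws $Q_1,\dots,Q_N$ and $n$ i.i.d. observations from any law $Q$, the minimum distance choice $\hat Q$ among them satisfies
$$E\|\hat Q-Q\|\le3\min_j\|Q_j-Q\|+C\sqrt{\log(2N)/n}\tag{7}$$
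[Yatracos (1985); Devroye and Lugosi (2001)]. A choice $\tilde Q$ based on robust tests satisfies, with probability at least $1-n^{-2}$,
$$H^2(\tilde Q,Q)\le C\big\{\min_jH^2(Q_j,Q)+\log(nN)/n\big\}\tag{8}$$
[Birgé (2006)]. The constants are universal.

*Remez inequality* [Brudnyi and Ganzburg (1973)]. If $F$ is a polynomial of degree at most $p$ and $E$ is a subset of positive measure of a cube $S\subset\mathbb R^d$, then $\sup_S|F|\le(4d|S|/|E|)^p\sup_E|F|$.

*Entropy* [Kolmogorov and Tikhomirov (1959)]. The class $\Theta$ has a sup-norm $\varepsilon$-net of logarithmic cardinality at most $C\varepsilon^{-d/q}$.

## 3. Lower bounds, attainable rates

**THEOREM 1.** *Fix $d,q,L$. A family satisfying* A1 *with exponents $(a,\rho)$ exists if and only if*
$$\frac12\le a\le1,\qquad\max\Big\{\frac q{2q+d},\frac{aq}{q+d}\Big\}\le\rho\le\min\Big\{a,\frac q{q+d}\Big\}.\tag{9}$$

**THEOREM 2.** *Let $1/2\le a<1$. The family of Example 1, which does not depend on $d,q,L$, has $r_n=n^{-a}$ up to powers of $\log n$. If $a<(q+d)/(2q+d)$, then*
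$$cn^{-q/(2q+d)}\le R_n\le Cn^{-q/(2q+d)}.$$
*Otherwise $R_n=n^{-aq/(q+d)}$ up to powers of $\log n$.*

**THEOREM 3.** *Let $0<\gamma<1$. Every family satisfying* A1($\gamma$) *has*
$$r_n\le C(\log n/n)^{1/2},\qquad R_n\le Cn^{-\gamma q/(2\gamma q+d)}.$$
*The family of Example 2 has $R_n\ge n^{-\gamma q/(2\gamma q+d)}(\log n)^{-C}$.*

All three depend on the following lower bound.

**PROPOSITION.** *Suppose a lacunary family satisfies $w_jb_j^2\le C\lambda_j^{-\beta}$ for all $j$, where $0<\beta<2$. Then, for some constant $C_0$,*
$$R_n\ge c\min\big\{n^{-\tau q/(\beta q+d)}(\log n)^{-C_0},\ n^{-q/(2q+d)}\big\}.$$
*If $b_1=0$, the second entry of the minimum may be omitted.*

**PROOF.** We construct a random nonnegative bump $g$ for which the data cannot distinguish $g$ from $-g$.

*Step 1: scales.* Put $\Lambda=\log n$, $\kappa=\lceil\Lambda\rceil$ and $\nu=n^{q/(\beta q+d)}$. Define $h$ by
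$$h^q=\min\{\nu^{-\tau}\Lambda^{-C_0},\ c_0n^{-q/(2q+d)}\},$$
omitting the second entry if $b_1=0$. The constants $C_0>50$ and $c_0>0$ are chosen below. Let
$$\mathcal L=\{l\ge3\text{ odd}:\ \delta_l<h^q,\ \lambda_l\le n^{4/\beta}\},\qquad\eta_l=(\Lambda^7/\lambda_l)^{1/q}.$$
For $l\in\mathcal L$, the upper bound on $\lambda_l$ gives $l\le\Lambda$. Then $\delta_l<h^q$ gives $\lambda_l\ge\nu\Lambda^{C_0-50}$. Since $\log\lambda_l\le4l\log l$ and $\tau<1$, it follows that, uniformly on $\mathcal L$,
$$\Lambda^{0.9}\le l\le\Lambda,\qquad\kappa\eta_l=o(\delta_l^{1/q}).\tag{10}$$
As $n=\nu^{\beta+d/q}$, we can fix $C_0$ so large that
$$n(4\kappa\eta_l)^d\le C\Lambda^{d+7d/q}\lambda_l^\beta(\nu/\lambda_l)^{\beta+d/q}\le\lambda_l^\beta\Lambda^{-7}.$$

Choose at least $ch^{-d}$ disjoint Euclidean balls of radius $h$ in $[0,1]^d$. Both $nh^d$ and $\lambda_l^\beta\Lambda^{-6}$ exceed a positive power of $n$. By the Chernoff and union bounds, with probability tending to one the design satisfies
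$$\#\{m:x_m\in B\}\le Cnh^d,\qquad\#\{m':|x_{m'}-x_m|_\infty\le2\kappa\eta_l\}\le\lambda_l^\beta\Lambda^{-6}\tag{11}$$
for every chosen ball $B$, every $m$ and every $l\in\mathcal L$. Fix such a design.

*Step 2: the prior on one ball.* Let $B$ have center $x_B$, and let $D(x)$ be the distance from $x$ to the complement of $B$. Take a smooth $\psi\ge0$, vanishing outside $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\psi(x-k)=1$. Let $G_l$ be the set of $k\in\mathbb Z^d$ with $\eta_l(k+[-1,1]^d)\subset B$. With independent standard normal $\xi_{l,k}$, put
$$g(x)=c_1h^q\Big(1-\frac{|x-x_B|^2}{h^2}\Big)_+^q+\sum_{l\in\mathcal L}\Lambda^{-3}\eta_l^q\sum_{k\in G_l}(\Lambda+\xi_{l,k})\psi(x/\eta_l-k).$$
Let $\Omega$ be the event that all $|\xi_{l,k}|\le\Lambda$. There are at most $n^C$ coefficients, so $P(\Omega^c)\le n^{-2}$.

The first term lies between $c_1D^q$ and $2^qc_1D^q$, and its Hölder norm of order $q$ is at most $Cc_1$. On $\Omega$, the term indexed by $l$ lies between $0$ and $C\Lambda^{-2}D^q$ and has Hölder norm at most $C\Lambda^{-2}$. Here we use the bounded overlap of the translates of $\psi$, and the fact that $\psi$ vanishes to every order at the boundary of its cube. There are at most $\Lambda$ such terms. For small $c_1$, therefore,
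$$c_1D(x)^q\le g(x)\le D(x)^q\le h^q\quad\text{on }\Omega,\tag{12}$$
and every sum $\sum_B\pm g_B$ of such functions over the disjoint balls belongs to $\Theta$.

Draw $g$ conditionally on $\Omega$. Let $M^+$ and $M^-$ be the resulting mixture densities of the responses in $B$ when the regression function is $g$ and $-g$, respectively. We shall prove
$$\|M^+-M^-\|\le1.\tag{13}$$

For phases $\varphi=(\varphi_j)$, let $M(\varphi)$ be the mixture obtained from $M^+$ by replacing $z_j$ with $e^{i\varphi_j}z_j$ in (5). By (2), $M^-$ is reached by turning every odd phase from $0$ to $\pi$. Whatever the other phases are, the costs in $L_1$-distance are as follows.

- Odd levels $j\ge3$ with $\delta_j\ge h^q$ cost nothing, by (4) and (12).
- The levels with $\lambda_j>n^{4/\beta}$ together cost at most $2n\sum w_jb_j\le2n(\sum w_jb_j^2)^{1/2}\le C/n$, the sums being over those levels.
- Turning level 1 moves each response law by at most $Cb_1^2h^{2q}$ in $H^2$. By (11), it costs at most $Cb_1(nh^{2q+d})^{1/2}$. This is at most $1/2$ for small $c_0$.

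It remains to show that each $l\in\mathcal L$ costs at most $C/n$. Fix $l$ and all phases other than $\varphi_l$. Write $\lambda=\lambda_l$, $\eta=\eta_l$ and $\partial=\partial/\partial\varphi_l$. In Steps 3–5, only indices $m$ with $x_m\in B$ are considered.

*Step 3: an expansion.* Call $m$ *active* if $D(x_m)>\delta_l^{1/q}$, and *inner* if $D(x_m)>\frac12\delta_l^{1/q}$. Modify the functions $z_j$ used by observation $m$, keeping the phases, as follows.

- Replace $z_l(t)$ by $u_l(t)e^{i\lambda t}$ if $m$ is active, and by $0$ otherwise.
- If $m$ is inner and $j>l$, replace $z_j(t)$ by $e^{i\lambda_jt}$.
- If $m$ is inner and $3\le j<l$ is odd, replace $z_j(t)$ by $u_j(t)e^{i\lambda_jt}$ when $j\in\mathcal L$, and by $0$ otherwise.

On $\Omega$, each replacement changes the value at $t=g(x_m)$ by at most $2\Phi(-\Lambda^{0.9})$. For the first and third, use (4), (10) and (12). For the second, use (3): we have $g(x_m)\ge c\delta_l$, whereas $\delta_j'\le C\delta_{l+1}=o(\delta_l)$.

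Let $f_m(t)$ be the modified density, which is a probability density for every real $t$. Unless shown, its argument is $g(x_m)$. Put $\tilde M=E\prod_mf_m$, where $E$ is the *unconditioned* Gaussian expectation. Then
$$\|M(\varphi)-\tilde M\|\le2n\Phi(-\Lambda^{0.9})+2P(\Omega^c)\le1/n.\tag{14}$$

Write $f_m=A_m+U_m$, where $U_m=(f_m-1)1\{j\ge l\}$. Thus $A_m\ge1/2$ is a probability density, equal to 1 on the levels $j\ge l$, and it does not depend on $\varphi_l$. For a set $S$ of indices write $U_S=\prod_{m\in S}U_m$, and similarly $A_S$ and $f_S$.

Join two indices when their design points are at sup-distance less than $2\eta$. The product rule gives
$$\partial\prod_mf_m=\sum_S\ \sum_{K\text{ a connected component of }S}(\partial U_K)\,U_{S\setminus K}\,A_{S^c}.$$
Separating the components by size, we obtain
$$\partial\prod_mf_m=\sum_mV_m+\sum_{K\text{ connected},\ 1\le|K|\le\kappa}T_K,\tag{15}$$
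where
$$V_m=(\partial U_m)\sum_SU_{S\setminus\{m\}}A_{S^c},\qquad T_K=(\partial U_K)\,A_{K'}\,f_{(K\cup K')^c}.$$
The sum defining $V_m$ is over the sets $S\ni m$ in which the component of $m$ has more than $\kappa$ elements. The set $K'$ consists of the neighbors of $K$ outside $K$. The formula for $T_K$ holds because $K$ is a component of $S$ exactly when $K\subset S$ and $S\cap K'=\emptyset$.

*Step 4: large components.* Fix $g$ and $m$. Let $J$ be the set of indices within sup-distance $2\kappa\eta$ of $x_m$. The component of $m$ in $S$ has more than $\kappa$ elements exactly when $S$ contains a connected set of size $\kappa+1$ containing $m$. This condition depends only on $S\cap J$, and it forces $|S\cap J|>\kappa$.

Summing over $S\setminus J$, and using $A=1$ on the levels where $U$ is supported, we get
$$V_m=f_{J^c}\,A_J\sum_S(\partial U_m)U_{S\setminus\{m\}},$$
where now $S\subset J$ and $|S|>\kappa$.

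Under the product density $A_J$, the variables $\partial U_m$ and $U_{m'}$, $m'\ne m$, are independent and centered. Their second moments are at most $\sum_{j\ge l}w_jb_j^2\le C\lambda^{-\beta}$. The terms of the sum are therefore orthogonal. The Cauchy–Schwarz inequality and (11) give
$$\|V_m\|^2\le\sum_{r>\kappa}(C|J|\lambda^{-\beta})^r\le\sum_{r>\kappa}(C\Lambda^{-6})^r\le n^{-6}.\tag{16}$$

*Step 5: small components.* Let $K$ be connected with $|K|\le\kappa$. If $K$ has no active index, then $T_K=0$. Assume that it has one.

Let $G$ be the set of $k$ for which $\eta(k+(-1,1)^d)$ contains some $x_m$, $m\in K$. By (10), $G\subset G_l$ and every index in $K\cup K'$ is inner. Also $|G|\le2^d\kappa$. The function
$$\Psi(x)=\sum_{k\in G}\psi(x/\eta-k)$$
takes values in $[0,1]$. It equals 1 at the points of $K$ and 0 at the points outside $K\cup K'$. In particular, $f_{(K\cup K')^c}$ does not depend on the variables $\xi_{l,k}$, $k\in G$.

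Fix the responses $(j_m,y_m)$, $m\in K$. We may assume that all $j_m\ge l$, since otherwise $T_K=0$. Then
$$U_m=\alpha_m(g(x_m))\cos\big(\lambda_{j_m}g(x_m)+\varphi_{j_m}-y_m\big),$$
where $\alpha_m$ is the constant $b_{j_m}$, the function $b_lu_l$, or zero. Hence $\partial U_K$ is the average over $\sigma\in\{-1,1\}^K$ of
$$\Pi_\sigma=iN_l\prod_{m\in K}\alpha_m(g(x_m))\exp\big\{i\sigma_m(\lambda_{j_m}g(x_m)+\varphi_{j_m}-y_m)\big\},\qquad N_j=\sum_{m\in K:\,j_m=j}\sigma_m.$$

Only terms with $N_l\ne0$ matter. For these, the total frequency $\omega=\sum_jN_j\lambda_j$ satisfies
$$|\omega|\ge\lambda.\tag{17}$$
To see this, let $j$ be the largest level with $N_j\ne0$. If $j=l$, the claim is clear. Otherwise $|\omega|\ge\lambda_j-\kappa\lambda_{j-1}\ge\lambda_{j-1}\ge\lambda$, because $j^4>\kappa+1$.

Now consider $E[\Pi_\sigma A_{K'}f_{(K\cup K')^c}]$. For inner $m$ and a fixed response, $A_m(t)$ is a finite combination of products of trigonometric functions and normal distribution functions. It therefore extends to an entire function of $t$, as does $\alpha_m$. These extensions are bounded on horizontal strips, since
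$$|\Phi(x+iy)-\Phi(x)|\le|y|e^{y^2/2}/\sqrt{2\pi}.\tag{18}$$
By Cauchy's theorem we may translate each integration variable $\xi_{l,k}$, $k\in G$, by $i\operatorname{sign}(\omega)/\Lambda$. As $\Lambda^{-3}\eta^q=\Lambda^4/\lambda$, this adds
$$i\operatorname{sign}(\omega)\,(\Lambda^3/\lambda)\,\Psi(x)$$
to $g(x)$. We bound the translated factors in turn.

The modulus of the Gaussian density is multiplied by $\exp\{|G|/(2\Lambda^2)\}\le2$.

By (17), the product of the exponentials in $\Pi_\sigma$ has modulus at most $e^{-\Lambda^3}$. By (10), $\lambda_{l-1}\Lambda^3/\lambda=\Lambda^3/l^4\le1$, so (18) gives $|\alpha_m|\le1$. Thus $|\Pi_\sigma|\le\kappa e^{-\Lambda^3}$.

For $m\in K'$, let $t=g(x_m)$ and let $t'$ be its translate. On a level $j<l$, the derivative of $A_m$ is bounded by $Cb_j\lambda_j$ in the strip $|\operatorname{Im}t'|\le\Lambda^3/\lambda$. On the other levels $A_m=1$. Also $\int A_m(t')\,d\mu=1$, by analytic continuation. Consequently,
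$$\begin{aligned}\|A_m(t')\|^2&\le\int\frac{|A_m(t')|^2}{A_m(t)}\,d\mu=1+\int\frac{|A_m(t')-A_m(t)|^2}{A_m(t)}\,d\mu\\&\le1+C\Lambda^6\lambda^{-2}\sum_{j<l}w_jb_j^2\lambda_j^2\le1+C\Lambda^6\lambda^{-\beta}.\end{aligned}$$
The last step uses $\beta<2$. All points of $K'$ are within sup-distance $2\kappa\eta$ of any fixed point of $K$, so (11) gives $|K'|\le\lambda^\beta\Lambda^{-6}$. The translated product $A_{K'}$ therefore has $L_1$-norm at most $C$.

The remaining factor is an unchanged probability density. Integrate over the responses outside $K$, and then average over $\sigma$ and the responses in $K$. The result is
$$\|ET_K\|\le C\kappa e^{-\Lambda^3}.$$
There are at most $n^\kappa$ sets $K$. With (15) and (16), this yields
$$\|\partial\tilde M\|\le n^{-2}+C\kappa n^\kappa e^{-\Lambda^3}\le1/n.$$
Integration over $0\le\varphi_l\le\pi$ and (14) show that level $l$ costs at most $C/n$. Since $|\mathcal L|\le\Lambda$, (13) follows.

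*Step 6: conclusion.* Let $\theta=\sum_B\sigma_Bg_B$, with independent uniform signs $\sigma_B$ and independent bumps $g_B$, each conditioned on its event $\Omega$. By (12), $\sigma_B\int_B\theta\ge ch^{q+d}$. An estimate $\hat\theta$ thus loses at least $ch^{q+d}$ on $B$ whenever $\sigma_B\int_B\hat\theta\le0$.

Given the design, the responses outside $B$ are independent of $\sigma_B$ and of the responses in $B$. By (13), any guess of $\sigma_B$ is wrong with probability at least $1/4$. Summing over the balls and averaging over the designs satisfying (11), we obtain $R_n\ge ch^q$. □

The next lemma collects the bounds that hold for all families. Put $\varepsilon_n=(\log n/n)^{q/(q+d)}$, and partition $[0,1]^d$ into cubes $S$ of side $1/\lceil\varepsilon_n^{-1/q}\rceil$.

**LEMMA.** (i) *Under* A1($\gamma$), $r_n\le R_n\le Cn^{-\gamma q/(2\gamma q+d)}$. *If* S($a$) *also holds, then $r_n\le C(\log n/n)^a$.*

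(ii) *Under* A1, $r_n\ge c/n$ *and $R_n\ge cn^{-q/(q+d)}$.*

(iii) *Under* A1, *there is an estimate $\tilde\theta\in\Theta$ such that, for every $\theta\in\Theta$, with probability at least $1-C/n$,*
$$\frac1{|S|}\int_SH^2(P_{\tilde\theta(x)},P_{\theta(x)})\,dx\le C\varepsilon_n\quad\text{for all cubes }S\text{ of the partition}.\tag{19}$$
*If* S($a$) *also holds, then $R_n\le C\varepsilon_n^a$.*

**PROOF.** (i) Constants belong to $\Theta$. Integrating a regression estimate over $x$ and averaging over the design gives $r_n\le R_n$. Next apply (7) to the laws of $(X,Y)$ indexed by an $\varepsilon$-net of $\Theta$. By A1($\gamma$),
$$R_n\le C\big\{\varepsilon^\gamma+(\varepsilon^{-d/q}/n)^{1/2}\big\}.$$
Take $\varepsilon=n^{-q/(2\gamma q+d)}$. For the bound on $r_n$, apply (8) to a grid of mesh $n^{-1/\gamma}$ in $I$.

(ii) Under A1, $H^2(P_t,P_s)\le C|t-s|$, so the two-point bound gives $r_n\ge c/n$. For $R_n$, add to the midpoint of $I$ disjoint smooth bumps of width $h$ and height $ch^q$, with independent signs. Changing one sign moves the law of the sample by at most $Cnh^{q+d}$ in $H^2$. Take $h=cn^{-1/(q+d)}$ with $c$ small, and sum the testing errors as in Step 6.

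(iii) On a cube $S$, each member of $\Theta$ is within $C\varepsilon_n$ of a Taylor polynomial with bounded coefficients. The restrictions of $\Theta$ to $S$ therefore have a $C\varepsilon_n$-net of cardinality at most $n^C$.

Replace each observation with $X_m\notin S$ by a fixed symbol. The squared Hellinger distance between two resulting laws is $H_S^2(\theta,\theta')=\int_SH^2(P_{\theta(x)},P_{\theta'(x)})\,dx$. By (8), there is an estimate $\hat\theta_S$ such that, with probability at least $1-n^{-2}$,
$$H_S^2(\hat\theta_S,\theta)\le C(|S|\varepsilon_n+\log n/n)\le C|S|\varepsilon_n.$$
There are at most $Cn$ cubes. Let $\tilde\theta$ minimize $\max_SH_S(\cdot,\hat\theta_S)$ over a finite $\varepsilon_n$-net of $\Theta$. The triangle inequality gives (19). The last assertion follows from Jensen's inequality. □

**PROOF OF THEOREM 2.** The bounds on $R_n$ follow from the Proposition with $\beta=1$, $\tau=a$, and from parts (i) and (iii) of the Lemma. Part (i) also bounds $r_n$ from above.

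For the lower bound on $r_n$, (2) and (4) give, for odd $l\ge3$,
$$H^2(P_{\delta_l},P_{-\delta_l})\le C\delta_l^2+C\sum_{j>l}w_j\le C/\lambda_l,$$
since $a\ge1/2$. Take the least odd $l$ for which the last expression is at most $1/(8n)$. Then $\lambda_l\le Cnl^8$ and $l\le\log n$. The two-point bound gives $r_n\ge\delta_l/2\ge cn^{-a}(\log n)^{-58}$. □

**PROOF OF THEOREM 3.** The upper bounds are part (i) of the Lemma, since S(1/2) holds. In Example 2 we have $b_1=0$, and the Proposition applies with $\beta=2\gamma$ and $\tau=\gamma$. □

**PROOF OF THEOREM 1.** *Necessity.* Parts (i) and (ii) of the Lemma give all the inequalities in (9) except $\rho\ge aq/(q+d)$.

Let $0<a_0<a$, so that $r_N\le CN^{-a_0}$ for all $N$. If $0<H^2(P_t,P_s)\le1/8$, the two-point bound with $N=\lfloor1/(8H^2)\rfloor$ gives $|t-s|\le CH^{2a_0}$. For larger $H^2$ this is trivial. Thus S($a_0$) holds, and part (iii) gives $\rho\ge a_0q/(q+d)$. Let $a_0\uparrow a$.

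*Sufficiency.* Given (9), put $a'=\rho(q+d)/q$. Then $a\le a'\le1$ and $a'\ge(q+d)/(2q+d)$. If $a'<1$, let $\{Q_t\}$ be Example 1 with exponent $a'$. If $a'=1$, let $Q_t$ be uniform on $[t,t+2]$. In both cases A1 and S($a'$) hold. By Theorem 2 or part (ii) of the Lemma, the regression risk of $\{Q_t\}$ is at least $n^{-\rho+o(1)}$.

Form the family of Example 3. Part (i) of the Lemma, (6) and the two-point bound give
$$c(n\log n)^{-a}\le r_n\le C(\log n/n)^a.$$
When $\theta$ takes values in $[-1,1]$, the last two coordinates of the response are pure noise. Hence $R_n\ge n^{-\rho+o(1)}$. It remains to attain this rate.

Put $e_n=\varepsilon_n^{a'}=(\log n/n)^\rho$, and suppose (19) holds. By (6) and Markov's inequality, the pair $(\theta(x),\tilde\theta(x))$ is within $Ce_n$ of $Z$ on at least half of each cube $S$. All but $O(\log n)$ points of $Z$ are within $e_n$ of the diagonal. So there is a subset of $S$, of measure at least $c|S|/\log n$, on which one of two bounds holds throughout: either $|\theta-\tilde\theta|\le Ce_n$, or the pair is within $Ce_n$ of one fixed point of $Z$.

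On $S$, both functions are within $C\varepsilon_n\le Ce_n$ of polynomials of degree at most $p$. The Remez inequality extends either bound to all of $S$, at the cost of a factor $C(\log n)^p$. Therefore
$$\sup_x\operatorname{dist}\big((\theta(x),\tilde\theta(x)),Z\big)\le e_n':=Ce_n(\log n)^p.$$

Suppose $|\theta(x)-\tilde\theta(x)|>11e_n'$ at some $x$. There the pair is within $e_n'$ of $(t_j,s_j)$ or $(s_j,t_j)$, for some $j$ with $4^{-j}>10e_n'$. That point is at distance at least $\frac34 4^{-j}>2e_n'$ from the rest of $Z$. By continuity, the pair stays within $e_n'$ of it on all of $[0,1]^d$. We have thus shown that at least one of the following holds:

(a) $\|\theta-\tilde\theta\|_\infty\le11e_n'$;

(b) each of $\theta$ and $\tilde\theta$ is uniformly within $e_n'$ of a constant in $[1,2]$.

If $\tilde\theta$ is uniformly within $e_n'$ of a constant in $[1,2]$, let $\hat\theta$ be the constant equal to the smallest third coordinate of the responses. Otherwise let $\hat\theta=\tilde\theta$.

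In the first case, either (a) or (b) places $\theta$ within $12e_n'$ of a constant in $[1,2]$. The error is then at most $24e_n'+\min_mW_m$. In the second case (a) holds. Since $P(W\le u)\ge cu^{1/a}$ for $0\le u\le2$, we have $E\min_mW_m\le Cn^{-a}$. The estimate is bounded, so the failure of (19) contributes $O(1/n)$. As $\rho\le a$,
$$R_n\le C(e_n'+n^{-a})=n^{-\rho+o(1)}.\qquad\square$$

**REMARK 1.** For $a>1/2$, the Kullback information in Example 1 is at least $c|t-s|^{1/a}$, so it is nowhere locally quadratic. For $a<(q+d)/(2q+d)$ the rate $n^{-q/(2q+d)}$ is nevertheless optimal. By Theorem 1 this threshold is sharp: above it, every family satisfying A1 admits a polynomially faster rate.

**REMARK 2.** The lower bound uses the design only through the counting bounds (11). It therefore also holds for the regular grid of $n$ points, and for i.i.d. designs with bounded density.

Replication changes the answer. Divide the observations equally among the nodes of a grid of spacing $h$, estimate $\theta$ at each node, and interpolate by piecewise polynomials. The risk is at most $C(h^q+r_{\lfloor cnh^d\rfloor})$, which gives the exponent $\rho_0(a)$ of (1). For $1/2<a<1$ this exceeds both $q/(2q+d)$ and $aq/(q+d)$. In Example 1 with such $a$, spreading the design points evenly thus loses a power of $n$, for every $q$ and $d$.

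## APPENDIX

**Lacunary families (Examples 1 and 2).** Integration over the angle, and the bounds $1/2\le f\le3/2$, give
$$\|P_t-P_s\|=\frac2\pi\sum_jw_jb_j|z_j(t)-z_j(s)|,\qquad H^2(P_t,P_s)\asymp\sum_jw_jb_j^2|z_j(t)-z_j(s)|^2.\tag{20}$$
We claim that for $t\ne s$ in $[-1,1]$ there are $l\ge3$ and $j\le l$, $j\ne1$, such that
$$\Delta:=|t-s|\le Cl^{-42}\lambda_l^{-\tau},\qquad|z_j(t)-z_j(s)|\ge cl^{-20}.\tag{21}$$

Let $l\ge3$ be the least odd index with $\delta_l'\le\Delta/4$. The first inequality is trivial for $l=3$. Otherwise it follows from $\Delta<4\delta_{l-2}'\le C\delta_{l-2}$ and $\lambda_l\le l^8\lambda_{l-2}$. For the second, put $\Delta_0=\big||t|-|s|\big|$.

Suppose $\Delta_0\le1/\lambda_l$. Then $\Delta_0\le\Delta/4$, so $t$ and $s$ have opposite signs and $|t|,|s|\ge\delta_l'$. By (2) and (3),
$$|z_l(t)-z_l(s)|\ge2\cos(1/2)-4\Phi(-3)>1.$$

Suppose instead that $\Delta_0>1/\lambda_l$. We use an even level, and so may assume $0\le s<t=s+\Delta_0$. If $\Delta_0>1/\lambda_2$, take $j=0$. Otherwise let $j\ge2$ be the largest even index with $\lambda_j\Delta_0\le1$. Then $j<l$, $\Delta_0>1/\lambda_{j+2}$, and
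$$z_j(t)=\cos\lambda_jt+i\chi(t)\sin\lambda_jt,\qquad\chi(t)=2\Phi(\lambda_{j-1}t)-1.$$

Put $x=\lambda_j\Delta_0/2\le1/2$. If $\lambda_j(t+s)/2$ is at distance at least $x/2$ from $\pi\mathbb Z$, the real parts of $z_j(t)$ and $z_j(s)$ differ by at least $2\sin(x/2)\sin x\ge cx^2$. If not, $\sin\lambda_jt$ and $\sin\lambda_js$ have opposite signs. The imaginary parts then differ by at least $\chi(\Delta_0)\sin(x/2)\ge c\lambda_{j-1}\Delta_0x$. In both cases
$$|z_j(t)-z_j(s)|\ge c\lambda_{j-1}\lambda_j\Delta_0^2\ge c(j+2)^{-20},$$
which proves (21).

In Example 1, the upper bound in A1 follows from $\sum w_j\lambda_j<\infty$, and the lower bound from level 1. By (20) and (21),
$$H^2(P_t,P_s)\ge cl^{-42}\lambda_l^{-1}\ge c\Delta^{1/a}.$$
In Example 2, the same relations give
$$c\Delta\le c'l^{-22}\lambda_l^{-\gamma}\le\|P_t-P_s\|\le C\sum_jw_j\lambda_j^{-\gamma}\min(1,\lambda_j\Delta)\le C\Delta^\gamma.$$

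**The family with loops (Example 3).** We first show that, for $1\le t<s\le2$,
$$\operatorname{dist}((t,s),Z)\le C|\Gamma(t)-\Gamma(s)|.\tag{22}$$
If both points lie in $I_j$, then
$$|\Gamma_2(t)-\Gamma_2(s)|\ge4\min\{s-t,\ 4^{-j}-(s-t)\},$$
and the two entries are the distances from $(t,s)$ to the diagonal and to $(t_j,s_j)$.

If $[t,s]$ meets exactly one $I_j$, move $t$ and $s$ to the endpoints of the intersection. The total displacement is $\Gamma_1(s)-\Gamma_1(t)$ and the values of $\Gamma_2$ are unchanged, so the previous case applies. If $[t,s]$ meets no $I_j$, then $s-t=\Gamma_1(s)-\Gamma_1(t)$.

If it meets at least two, let $j$ be the least index met. Then $[t,s]$ contains the gap $(s_{j+1},t_j)$, of length $4^{-j}/2$, while the loops it meets have total length at most $\frac43 4^{-j}$. Hence $s-t\le4(\Gamma_1(s)-\Gamma_1(t))$. This proves (22).

For the second coordinate of the response, both the $L_1$-distance and $H^2$ are of order $|\Gamma(t\vee1)-\Gamma(s\vee1)|$.

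For the third, consider a shift of $W$ by $0<\Delta\le1$. The $L_1$-distance is at most $C\Delta$, since the density has bounded variation. It is at least $c\Delta$, since the means of two bounded variables differ by $\Delta$. Also
$$c\Delta^{1/a}\le H^2\le C\Delta^{1/a}+C\Delta^2\int_\Delta^1y^{1/a-3}\,dy\le C\Delta^{1/a}\log(e/\Delta).$$
The lower bound comes from the mass of $[0,\Delta]$. For the upper bound, the $2\Delta$-neighborhoods of the endpoints have mass $O(\Delta^{1/a})$. Elsewhere, at distance $y$ from the nearer endpoint, the square root of the density has derivative $O(y^{(1/a-3)/2})$.

For product laws, both the $L_1$-distance and $H^2$ lie between the maximum and the sum of their values on the coordinates. Finally,
$$|t-s|=|t\wedge1-s\wedge1|+|t\vee1-s\vee1|,$$
$$\operatorname{dist}((t,s),Z)\le|t\wedge1-s\wedge1|+\operatorname{dist}((t\vee1,s\vee1),Z).$$
These relations give A1, S($a$) and the first part of (6). The second part holds because $P_{t_j}$ and $P_{s_j}$ differ only in their third coordinate.
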